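# Data-Driven Stabilization with Integral Quadratic Constraints: Full Margin at Singly Exponential Cost for a Scalar Uncertainty Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the uncertainty acting on an unknown plant also corrupts the data, a design from a fixed data set can lose much of the model-based robustness margin. This paper considers unknown linear systems with measured state, connected to an unmeasured uncertainty that satisfies a hard gain-type integral quadratic constraint (IQC). We assume that the input of the uncertainty is a known scalar linear function of the state and the control. We construct one controller that uses online data and stabilizes every such system for which model-based small-gain synthesis is strictly feasible. Its transient is at most exponential in a polynomial of the state dimension, the input dimension and the logarithm of a conditioning parameter. The scalar assumption is sharp: with a two-dimensional uncertainty input, every deterministic controller can be forced into a doubly exponential transient. The results concern closed-loop performance, and no polynomial bound on computation time is claimed.

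## 1. Introduction

Data-driven control replaces an identified model by the set of all models that explain the measurements. In the informativity framework, one controller is then sought for the whole set (van Waarde et al., 2023). The resulting guarantees apply if the data make a synthesis problem feasible.

IQCs describe nonlinearities and unmodeled dynamics through energy inequalities (Megretski and Rantzer, 1997). Xie, Berberich and Allgöwer (2026) combine the two ideas for an unknown linear plant in feedback with a scalar, unmeasured uncertainty. Their min-max model predictive controller assumes that two semidefinite programs are initially feasible. The uncertainty is counted twice there, in the data and in the loop. As a result, the programs can be infeasible for data of any length although a model-based design exists (Example 1). This raises the question of whether a controller without a model can keep the whole margin, and at what price.

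Adaptive control gives partial answers. Cusumano and Poolla (1988) obtain finite gain by searching through candidate controllers, but the gain bound is doubly exponential in the dimension (see Chen et al., 2021). Chen et al. (2021) obtain a singly exponential gain with an efficient algorithm. They require full actuation and an uncertainty of gain $O(n^{-1/2})$ acting on the $n$-dimensional state, and they ask about underactuated plants and optimal robustness. An exponential transient is unavoidable even without uncertainty (Chen and Hazan, 2021).

In this paper, we show that the answer depends on the dimension of the signal that drives the uncertainty.

- If this signal is scalar, as in Xie et al. (2026), the full margin is attained at singly exponential cost (Theorem 2). The number of control inputs is arbitrary. We need no controllability, offline data or knowledge of where the uncertainty enters.
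- If it has two components, the cost can be doubly exponential, already with two control inputs and polynomial conditioning (Theorem 3).

The main tool is Theorem 1. For any weighted family of robustly stabilizable plants, one linear controller makes every large trajectory violate the *average* of their IQCs. Each failure therefore cuts a convex set at a point of our choice. Discarding falsified candidates is classical (Safonov and Tsao, 1997), as is the center-of-gravity cutting method (Levin, 1965). Data Gram matrices also serve as the information state in Rantzer (2021).

Section 2 formulates the problem. Section 3 constructs the controller and proves its guarantees. Section 4 gives the two-dimensional counterexample, and Section 5 concludes.

*Notations:* Sequences start at time 0, and $q$ is the unit delay with zero initial condition. We write $\|y\|_t^2=\sum_{j=0}^t|y_j|^2$, and $\|y\|$ for the $\ell_2$ norm. The set $RH_\infty$ consists of the real rational matrices in $q$ without poles in $|q|\le1$. For these and for polynomials, $\|H\|$ is the maximum norm on that disk, so $\|Hy\|_t\le\|H\|\|y\|_t$. The symbol poly denotes a universal polynomial, which may change between occurrences.

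## 2. Problem Setup

We consider the system
$$
x_{t+1}=Ax_t+Bu_t+B_\omega\omega_t+d_t,\qquad z_t=Cx_t+Du_t,\qquad \omega=\Delta(z),\tag{1}
$$
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and disturbance $d\in\ell_2$. Except in Section 4, $z_t$ is scalar. The dimension of $\omega_t$ is arbitrary. Put $\xi_t=(x_t,u_t)$ and $G=[C\ \ D]$. The row $G$ is known, while $\theta=(A,B,B_\omega)$, $\Delta$, $\omega$ and $d$ are unknown.

**Assumption 1.** The operator $\Delta$ is causal, and $\|\Delta(z)\|_t\le\|z\|_t$ for all $z$ and $t$.

A sector constraint with bounds $\alpha<\beta$ takes this form after subtracting $(\alpha+\beta)z/2$ from $\omega$ and rescaling $z$. The subtraction only changes the unknown pair $(A,B)$.

For $\kappa\ge\max\{2,\|G\|\}$, let $\mathcal P_\kappa$ be the set of plants with $\|[A\ B]\|,\|B_\omega\|\le\kappa$ that admit a gain $F$ such that
$$
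\|F\|\le\kappa,\quad R:=(I-q(A+BF))^{-1}\in RH_\infty,\quad\|R\|\le\kappa,\quad\|(C+DF)RB_\omega\|\le1-\tfrac1\kappa.\tag{2}
$$
These sets increase with $\kappa$. Their union consists exactly of the plants for which some stabilizing state feedback satisfies the strict small-gain condition. By *full margin* we mean that this whole union is covered.

**Example 1.** Let $x_{t+1}=ax_t+u_t+\omega_t$ and $z=\rho x$ with $\rho>0$. With a known model, $F=-a$ works for every $\rho<1$. Data generated with $\omega=0$ are consistent with every parameter in $[a-\rho,a+\rho]$. A gain that stabilizes all these plants for all $\Delta$ must satisfy $|a+F|+2\rho<1$. None exists for $\rho\ge1/2$, whatever the experiment.

Our goal is a causal controller with $\|\xi\|\le\Gamma(|x_0|+\|d\|)$ for all $\theta\in\mathcal P_\kappa$ and all admissible $\Delta$, where $\log\Gamma$ is polynomial in $n$, $m$ and $\log\kappa$. We call a quantity *moderate* if it is at most $\kappa^{\mathrm{poly}(n+m)}$.

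## 3. Data-driven stabilization with IQCs

Section 3.1 expresses consistency with data as a linear condition on a matrix attached to each plant. Section 3.2 designs a controller for an average of such matrices. Section 3.3 establishes the closed-loop guarantees.

### 3.1 Data-driven system characterization

For $\theta\in\mathcal P_\kappa$, define
$$
W=\big(B_\omega B_\omega^\top+(4\kappa^4)^{-2}I\big)^{-1/2},\qquad P_\theta=W[\,I-qA\ \ -qB\,],
$$
$$
S_\theta=[\,I\ \ -A\ \ -B\,]^\top W^2[\,I\ \ -A\ \ -B\,].
$$
Let $Z_t$ be the sum of the outer products of the vectors $(x_j,\xi_{j-1})$ for $0\le j\le t$, with $\xi_{-1}=0$. Then
$$
\|P_\theta\xi\|_t^2=\operatorname{tr}(S_\theta Z_t),\qquad \operatorname{tr}Z_t\le2\|\xi\|_t^2.\tag{3}
$$
The space of symmetric matrices of this size has dimension $n_S=(2n+m)(2n+m+1)/2$.

The following lemma gives a test that the true plant passes on a data segment.

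**Lemma 1.** Let Assumption 1 hold, and let the true plant $\theta$ belong to $\mathcal P_\kappa$. Fix $t_0$, put
$$
a^2=|x_{t_0}|^2+\sum_{t<t_0}|\xi_t|^2,\tag{4}
$$
and suppose that $\|d\|\le a$. After shifting $t_0$ to time 0, the subsequent trajectory satisfies
$$
\|P_\theta\xi\|_t\le\|z\|_t+9\kappa^4a\qquad\text{for all }t.\tag{5}
$$

*Proof.* The first entry of $P_\theta\xi$ is $Wx_{t_0}$. The later entries are delayed values of $W(B_\omega\omega+d)$. We have $\|W\|\le4\kappa^4$ and $\|WB_\omega\|\le1$, and the norm of $z$ before $t_0$ is at most $\kappa a$. Hence the left side of (5) is at most $4\kappa^4(a+\|d\|)+\kappa a+\|z\|_t$. ∎

We also need a consequence of (2). Put $K=[-F\ \ I]$, $e=P_\theta\xi$ and $v=K\xi$. Then $x=R(W^{-1}e+qBv)$ and $u=Fx+v$. Thus $\begin{bmatrix}P_\theta\\K\end{bmatrix}$ has an inverse $[\Phi^e\ \ \Phi^v]\in RH_\infty$ of moderate norm. With $T=G\Phi^e=(C+DF)RW^{-1}$ and $V=G\Phi^v$, we obtain
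$$
G=TP_\theta+VK,\qquad\|T\|\le1-\frac1\kappa+\frac{2\kappa^3}{4\kappa^4}=1-\frac1{2\kappa}.\tag{6}
$$

### 3.2 Controller design for an average of plants

The design cancels the zeros that all candidate plants approximately share. The next lemma does this with bounds that stay uniform when zeros nearly coincide. It is a quantitative form of the first step of the Smith reduction.

**Lemma 2.** Let $N$ be a real polynomial matrix and $\ell$ a compatible real polynomial row. Suppose that their dimensions and degrees are at most $b$, and that their norms are at most $\Lambda\ge2$. Put $\eta=1/\Lambda$. Then there are a constant row $\delta$ with entries in $[-\eta,\eta]$, scalar real polynomials $c,X$, and $f,N^\circ,\alpha,\beta\in RH_\infty$ such that

- (a) $(\ell+\delta)Nf=cX$;
- (b) every entry of $N-cN^\circ$ has norm at most $\eta$;
- (c) $\alpha X+\beta Nf=1$.

All these objects have norm at most $\Lambda^{\mathrm{poly}(b)}$.

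*Proof.* If all entries of $N$ have norm at most $\eta$, take $X=\alpha=1$ and everything else zero. We now exclude this case.

Put $k=3b$. The letter $M$ denotes bounds of the form $\Lambda^{\mathrm{poly}(b)}$ that do not depend on the thresholds $\nu,\nu_2$ chosen below. We use three facts about a nonzero polynomial $\varphi$ of degree at most $k$.

(P1) If $|\lambda|\le4$ and $\lambda$ has distance at least $\tau\le1$ from all roots, then $|\varphi(\lambda)|\ge(\tau/6)^k\|\varphi\|$. Indeed, $|\lambda-\lambda_i|/(1+|\lambda_i|)\ge\tau/6$ for each root $\lambda_i$.

(P2) If $\varrho\in\{1,3/2\}$ and $g$ is holomorphic on $|q|\le\varrho+\frac12$, then
$$\max_{|q|\le\varrho}|g|\le M\|\varphi\|^{-1}\max_{|q|\le\varrho+1/2}|\varphi g|.$$
To see this, apply (P1) on an intermediate circle at distance at least $1/(4k+4)$ from the roots, and use the maximum principle.

(P3) On $|q|\le4$, both $\varphi$ and $\varphi'$ are bounded by $M\|\varphi\|$. Let $c$ be monic, of degree at most $k$, with roots in this disk. Long division by $c$ gives a quotient and a remainder $\operatorname{rem}_c\varphi$ of norm at most $M\|\varphi\|$. Moving the roots of $c$ by at most $\tau$ within the disk changes the remainder by at most $M\tau\|\varphi\|$.

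*Step 1: a stopped Euclidean algorithm.* Let $r=(\ell+\delta)N$ for any admissible $\delta$, and let $0<\nu<\min\{1,\max_j\|r_j\|\}$. We claim that there are a monic real polynomial $p$ of degree at most $k$, with roots in $|q|<3$, and a real rational column $f$ such that
$$
rf=p,\qquad\max_{|q|\le2}|f|\le(M/\nu)^{k+1},\qquad\|\operatorname{rem}_pr_j\|\le\nu\quad\text{for all }j.\tag{7}
$$
Whenever $s=rf$ is a polynomial with $\|s\|>\nu$, factor $s=s_op$, where the monic $p$ collects the roots in $|q|<3$. By (P1), $|s_o|\ge\nu/M$ on $|q|\le2$. Replace $f$ by $f/s_o$.

Start with the largest entry of $r$. If some division $r_j=gp+s$ leaves $\|s\|>\nu$, repeat with $s=r(\mathbf e_j-gf)$, where $\mathbf e_j$ is the $j$th unit vector. The degree of $p$ strictly decreases, which proves (7).

*Step 2: a generic perturbation.* Draw the entries of $\delta$ independently and uniformly from $[-\eta,\eta]$. If $y_0,y_1$ belong to a normed space and do not depend on $\delta_i$, then
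$$
\Pr\big(\|y_0+\delta_iy_1\|<t\eta\|y_1\|\big)\le t,\tag{8}
$$
because the offending values of $\delta_i$ lie in an interval of length $2t\eta$.

Fix a nonzero real polynomial $\varphi_0$ of degree at most $k$. It is specified below and does not depend on $\delta$. At most $4^k$ monic polynomials $c_0$ of degree at most $k$ have all their roots among the roots of $\varphi_0$ in $|q|\le4$, with repetitions allowed. By (8) and a union bound, with probability at least $3/4$,
$$
\|\operatorname{rem}_{c_0}N\|\le M\|\operatorname{rem}_{c_0}r\|\quad\text{for all such }c_0.\tag{9}
$$

Let $c$ be the monic factor of $p$ whose roots lie within $\tau<1$ of a root of $\varphi_0$, and put $X=p/c$. Both are real, and (a) holds. Move each root of $c$ to a nearest root of $\varphi_0$. Then (7), (9) and (P3) give $\|\operatorname{rem}_cN\|\le M(\tau+\nu)$, with $M$ independent of $\tau$ and $\varphi_0$. Fix $\tau=\eta/(2M)$. Then (b) holds whenever $\nu\le\tau$.

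It remains to obtain (c). We distinguish two cases.

*Step 3: all $2\times2$ minors of $N$ have norm at most $\nu_2$.* Reorder so that $\|N_{11}\|>\eta$, and take $\varphi_0=N_{11}$. By (8), we can choose $\delta$ satisfying both (9) and $\|r_1\|\ge1/M$.

At each root $\lambda$ of $X$, (P1) gives $|N_{11}(\lambda)|\ge1/M$. The product of $1-N_{11}/N_{11}(\lambda)$ over these roots, with multiplicities, is divisible by $X$. Hence
$$\alpha_0X+\beta_0N_{11}=1$$
for real polynomials $\alpha_0,\beta_0$ of norm at most $M$.

Let $w$ be the first entry of $Nf$. Then
$$
r_1w-N_{11}p=\sum_{i,j}(\ell+\delta)_i(N_{i1}N_{1j}-N_{11}N_{ij})f_j.
$$
For $\nu_2=(\nu/M)^{k+3}$, the right side is bounded by $\nu$ on $|q|\le2$. Dividing by $r_1$ and using (P2) gives $|w|\le M$ on $|q|\le3/2$.

Write $r_1=gp+s$ with $\|s\|\le\nu$. Then $|p(gw-N_{11})|\le M\nu$ on $|q|\le3/2$. Since $\|p\|\ge1$, (P2) yields $\|gw-N_{11}\|\le M\nu$.

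Now fix $\nu=\Lambda^{-\mathrm{poly}(b)}$ so small that Steps 1 and 2 apply and $\|\beta_0(gw-N_{11})\|\le1/2$. Then $\alpha_0X+\beta_0gw$ has an inverse in $RH_\infty$ of norm at most 2, which gives (c). This choice also fixes $\nu_2$, in terms of $\Lambda$ and $b$ only.

*Step 4: some minor has norm greater than $\nu_2$.* Reorder so that this minor is $\varphi_0=N_{11}N_{22}-N_{12}N_{21}$. We use a new, smaller $\nu$ and show that $X=1$.

The polynomial $\varphi=r_1N_{22}-r_2N_{21}$ does not depend on $\delta_2$, and its coefficient of $\delta_1$ is $\varphi_0$. Let $N_2$ be the second row of $N$. Applying (8) to $\delta_1$ and to $\delta_2$, we can choose $\delta$ satisfying (9) and
$$
\|\varphi\|\ge\nu_2/M,\qquad|N_2(\lambda)|\le M|r(\lambda)|\quad\text{at every root }\lambda\text{ of }\varphi.
$$
In particular $\|r\|\ge\nu_2/M$, so Step 1 applies for small $\nu$.

Let $\lambda'$ be a root of $p$. By (7), $|r(\lambda')|$ and $|\varphi(\lambda')|$ are at most $M\nu$. By (P1), $\varphi$ has a root $\lambda$ within $\vartheta=(M\nu/\nu_2)^{1/k}$ of $\lambda'$, provided $\vartheta<1$. It follows in turn that $r(\lambda)$, $N_2(\lambda)$, $\varphi_0(\lambda)$ and $\varphi_0(\lambda')$ are bounded by $M\vartheta$.

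Choose $\nu=\Lambda^{-\mathrm{poly}(b)}\le\tau$ so that $M\vartheta<\nu_2(\tau/6)^k$. By (P1), $\lambda'$ lies within $\tau$ of a root of $\varphi_0$. Thus $X=1$, and (c) holds with $\alpha=1$ and $\beta=0$. ∎

The next theorem is the central step. Its controller need not stabilize any of the given plants.

**Theorem 1.** Let $z$ be scalar. There is $\varepsilon\in(0,1)$, depending only on $n,m,\kappa$ and with $1/\varepsilon$ moderate, such that the following holds. For any $n_S+1$ plants $\theta_i\in\mathcal P_\kappa$ and weights $\mu_i\ge0$ with sum one, there is a causal linear time-invariant controller $x\mapsto u$ for which
$$
\Big(\sum_i\mu_i\|P_{\theta_i}\xi\|_t^2\Big)^{1/2}\ge\|z\|_t+\varepsilon\|\xi\|_t\tag{10}
$$
for every sequence $x$ and every $t$.

*Proof.* Denote the left side of (10) by $h$. The index $i$ marks the objects of Section 3.1 for $\theta_i$.

*Step 1: averaging.* Keep only the indices with $\mu_i\ge\underline\mu:=1/(4\kappa(n_S+1))$, and call one of them 0. Their total weight is at least $1-1/(4\kappa)$. Let $\bar\mu_i$ be the renormalized weights. Let $E$ stack the retained $P_i$ and the row $G$. By (6) and the Cauchy–Schwarz inequality,
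$$
\Big\|\sum_i\bar\mu_iT_iP_i\xi\Big\|_t\le\Big(1-\frac1{4\kappa}\Big)h,\qquad\|E\xi\|_t\le\|z\|_t+\underline\mu^{-1/2}h.\tag{11}
$$

Put $\chi_i=\det(I-q(A_i+B_iF_i))$ and $\chi=\prod_i\chi_i$. By (2), these polynomials and their inverses have moderate norms. Let $\ell$ be the row with blocks $-\chi\bar\mu_iT_i$ and last entry $\chi$, and put $N=\chi_0E\Phi_0^v$. Both are polynomial and have moderate norms. Their dimensions and degrees are at most $\mathrm{poly}(n+m)$. By (6),
$$
\ell E=\chi\Big(G-\sum_i\bar\mu_iT_iP_i\Big)=\chi\sum_i\bar\mu_iV_iK_i.\tag{12}
$$

*Step 2: shared zeros.* We claim that every entry of $\ell E$ is a linear combination of the entries of $N$, with coefficients in $RH_\infty$ of moderate norm. By (12), it suffices to treat the $j$th entry $V_{ij}$ of $V_i$.

Put $U=[\Phi_i^e\ \ \Phi_i^v\mathbf e_j]$ and insert $I=\Phi_0^eP_0+\Phi_0^vK_0$. This gives
$$
\begin{bmatrix}I&0\\T_i&V_{ij}\end{bmatrix}
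=\begin{bmatrix}P_i\\G\end{bmatrix}U
=\begin{bmatrix}P_i\\G\end{bmatrix}\Phi_0^eP_0U+\begin{bmatrix}P_i\\G\end{bmatrix}\Phi_0^vK_0U.
$$
This matrix has size $n+1$ and determinant $V_{ij}$. The first summand has rank at most $n$, so its determinant vanishes. The entries of the second summand are moderate combinations of the entries of $N$. Add its columns one at a time, and expand each change of the determinant along the added column. The cofactors are moderate, which proves the claim.

*Step 3: the controller.* Apply Lemma 2 with a moderate $\Lambda=1/\eta$, to be fixed below. In the rest of the proof, $M$ is moderate and independent of $\eta$, while $M'$ may depend on $\eta$ and is moderate once $\eta$ is fixed. By Step 2 and (b), there is a row $Y\in RH_\infty$ with
$$
\|Y\|\le M',\qquad\|\ell E\Phi_0^e+cY\|\le M\eta.\tag{13}
$$
Let $\gamma$ be a small real number with $X(0)+\gamma\ne0$. Define the controller, with scalar internal signal $\sigma$, by
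$$
e=P_0\xi,\qquad(X+\gamma)\sigma=Ye,\qquad u=F_0x+\chi_0f\sigma.\tag{14}
$$
It is causal because $e_t$ does not involve $u_t$. For every $x$,
$$
\xi=\Phi_0^ee+\chi_0\Phi_0^vf\sigma,\qquad E\xi=E\Phi_0^ee+Nf\sigma.\tag{15}
$$
Since $e$ is a block of $E\xi$, this implies $\|Nf\sigma\|_t\le M\|E\xi\|_t$.

By (c), $\sigma=\alpha(Ye-\gamma\sigma)+\beta Nf\sigma$. If $|\gamma|\|\alpha\|\le1/2$, we conclude that
$$
\|\sigma\|_t+\|\xi\|_t\le M'\|E\xi\|_t.\tag{16}
$$
By (a), (14) and (15),
$$
\ell E\xi=(\ell E\Phi_0^e+cY)e-\gamma c\sigma-\delta Nf\sigma.
$$
Together with (11)–(13) and (16), this yields
$$
\|z\|_t\le\Big(1-\frac1{4\kappa}\Big)h+(M\eta+M'|\gamma|)\big(\|z\|_t+\underline\mu^{-1/2}h\big).
$$
Choose first $\eta$ and then $\gamma$ so that $M\eta+M'|\gamma|\le\underline\mu^{1/2}/(32\kappa)$. Then $h-\|z\|_t\ge h/(8\kappa)$. By (11) and (16), $\|\xi\|_t$ is at most a moderate multiple of $h$. This proves (10). ∎

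We now choose the weights from data. For nonempty $\Sigma\subseteq\mathcal P_\kappa$, let
$$
\mathcal K(\Sigma)=\operatorname{conv}\{S_\theta:\theta\in\Sigma\}+\{S=S^\top:\|S\|_F<\varepsilon^2/16\}.
$$
This set is bounded, open and convex. By Carathéodory's theorem, its centroid lies within $\varepsilon^2/16$ of an average $\bar S=\sum_i\mu_iS_{\theta_i}$ of $n_S+1$ plants in $\Sigma$.

**Algorithm 1.**

1. Set $\Sigma=\mathcal P_\kappa$.
2. Start an epoch at the current time. Compute $a$ from (4), and select an average $\bar S$ as above.
3. Restart the clock and apply the corresponding controller (14) with zero initial conditions. Continue up to and including the first $t$ with $\varepsilon\|\xi\|_t>18\kappa^4a$.
4. Delete from $\Sigma$ every plant that violates (5) at this $t$.
5. If $\Sigma$ is empty, go to 1. Otherwise go to 2.

### 3.3 Closed-loop guarantees

We now show that Algorithm 1 attains the full margin.

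**Theorem 2.** Let $z$ be scalar, let Assumption 1 hold, and let the true plant belong to $\mathcal P_\kappa$. There is a bound
$$
\Gamma=\exp\big(\mathrm{poly}(n+m)\log^2\kappa\big)
$$
for which the following statements hold.

i) Algorithm 1 achieves $\|\xi\|\le\Gamma(|x_0|+\|d\|)$ for all $x_0$ and all $d\in\ell_2$.

ii) If $d=0$, then $\kappa$ need not be known. Run Algorithm 1 with the parameter $\max\{2,\|G\|\}$, and square the parameter whenever $\Sigma$ becomes empty. This controller depends only on $n,m,G$. It achieves $\|\xi\|\le\Gamma|x_0|$ and uses at most $\mathrm{poly}(n+m)\log\kappa$ epochs.

*Proof.* We first bound the number of epochs between two visits to line 1. Suppose that an epoch ends at local time $t$ and that $\theta$ is not deleted. By (10), the stopping rule and (5),
$$
\operatorname{tr}(\bar SZ_t)^{1/2}\ge\|z\|_t+9\kappa^4a+\tfrac\varepsilon2\|\xi\|_t\ge\operatorname{tr}(S_\theta Z_t)^{1/2}+\tfrac\varepsilon2\|\xi\|_t.
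$$
Hence $Z_t\ne0$, and (3) gives
$$
\operatorname{tr}\big((\bar S-S_\theta)Z_t\big)\ge\tfrac{\varepsilon^2}4\|\xi\|_t^2\ge\tfrac{\varepsilon^2}8\|Z_t\|_F.
$$
The new set $\mathcal K(\Sigma)$ therefore lies in the old one and in a half-space whose boundary passes through the old centroid.

Such a half-space contains at most the fraction $1-1/\mathrm e$ of the volume of a convex body (Grünbaum, 1960). As long as $\Sigma$ is nonempty, $\mathcal K(\Sigma)$ contains a ball of radius $\varepsilon^2/16$ and lies in a ball of moderate radius. Thus at most $J=\mathrm{poly}(n+m)\log\kappa$ epochs occur before $\Sigma$ is empty. This count does not require the true plant to be in $\Sigma$.

Next we bound the growth in one epoch. Before its last step, the trajectory in the epoch has norm at most $18\kappa^4a/\varepsilon$. In global time, (1) and Assumption 1 give $|x_{t+1}|\le2\kappa^2\|\xi\|_t+\|d\|$. In local time, (10) gives $\|\xi\|_t\le M(|x_t|+\|\xi\|_{t-1})$ with $M$ moderate, because the left side of (10) does not involve $u_t$. Hence the next value of (4) satisfies
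$$
a\le a^+\le M(a+\|d\|)\tag{17}
$$
with $M$ moderate. If the epoch never ends, the entire trajectory has norm at most $Ma$.

For i), suppose first that every epoch has $a<\|d\|$. Then $\|\xi\|\le M\|d\|$, whether there are finitely or infinitely many epochs. Otherwise, the first epoch with $a\ge\|d\|$ has $a\le|x_0|+2M\|d\|$ by (17). From then on, Lemma 1 prevents deletion of the true plant. So line 1 is visited at most once more, and at most $2J$ epochs remain. Iterating (17) proves i).

For ii), the true plant is never deleted once the parameter is at least $\kappa$. All parameters used are therefore at most $\kappa^2$, and (17) holds throughout with $M$ moderate. The logarithm of the parameter doubles at each change. The bounds on the numbers of epochs thus sum to $\mathrm{poly}(n+m)\log\kappa$, and iterating (17) proves ii). ∎

For $d=0$, Theorem 2 implies $\xi_t\to0$ and $\sup_t|\xi_t|\le\Gamma|x_0|$. Input and state constraints that contain a ball of radius $\varrho$ about the origin are therefore satisfied for $|x_0|\le\varrho/\Gamma$. Offline data can be included by replacing $\mathcal P_\kappa$ in line 1 with any subset that contains the true plant.

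**Remark 1.** Exponential growth is necessary, by an argument in the spirit of Chen and Hazan (2021). Consider $x_{t+1}=2x_t+b^\top u_t$ with an unknown unit vector $b\in\mathbb R^m$, $B_\omega=0$ and $z=x$. These plants belong to $\mathcal P_4$. Feed a deterministic controller the states $x_t=2^t$, and choose $b$ orthogonal to its first $m-1$ inputs. The closed loop then has $x_{m-1}=2^{m-1}$.

## 4. A counterexample with a two-dimensional uncertainty input

In this section, we show that Theorem 2 fails for $z_t\in\mathbb R^2$. Assumption 1 and the definition of $\mathcal P_\kappa$ are unchanged, and $c_1,c_2,\dots$ are positive absolute constants.

**Theorem 3.** For every sufficiently large odd $L$, there is a finite family of plants with $n=7L$, $m=2$, scalar $\omega$ and $z_t\in\mathbb R^2$ that has the following properties. The plants share $B,B_\omega,C,D$ and belong to $\mathcal P_\kappa$ with $\kappa=\mathrm{poly}(n)$. From a fixed unit initial state and with $d=0$, every deterministic causal controller has
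$$
\|\xi\|\ge\exp\exp\big(c_1n/\log^2n\big)
$$
for some plant in the family and some $\Delta$ satisfying Assumption 1.

*Proof. Step 1: the plants.* Put $\lambda=\exp(2\pi\mathrm i/L)$ and
$$\phi_j(q)=\frac1L\sum_{k=0}^{L-1}(\lambda^jq)^k,\qquad j\in\mathbb Z_L.$$
Then $\sum_j|\phi_j|^2=1$ on the unit circle. For signs $s_j=s_{-j}\in\{\pm1\}$, let $s(q)=\sum_js_j\phi_j(q)^2$. This polynomial is real, $\|s\|\le1$, and $s(\lambda^{-j})=s_j$.

Let $U$ be the cyclic shift on $\mathbb R^L$, let $g=\mathbf e_1$, and put $\rho=1.3$. With $u=(u^1,u^2)$, define
$$
\zeta_{t+1}=U\zeta_t+gy_t,\qquad y=q^L\big(u^1+s(q)u^2\big)+\omega,\qquad z_t=\rho u_{t-1}.\tag{18}
$$
The state consists of $\zeta_t$ and the last $3L$ inputs, and the delays in (18) read these stored inputs. Initially $u_{-1}=(1,0)$, and all other entries vanish.

*Step 2: each plant belongs to $\mathcal P_\kappa$.* Write $y_t=\sum_kh_ku_{t-k}+\omega_t$. The usual predictor state for input delays,
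$$\tilde\zeta_t=\zeta_t+\sum_k\sum_{i=1}^kU^{i-k-1}gh_ku_{t-i},$$
satisfies
$$
\tilde\zeta_{t+1}=U\tilde\zeta_t+\tilde Bu_t+g\omega_t,\qquad\tilde B=[\,g\ \ s(U^{-1})g\,].
$$

Put $O=gg^\top-\tilde B\tilde B^\top/\rho^2$. The matrix $s(U^{-1})$ is orthogonal and commutes with $U$. The average of $U^kOU^{-k}$ over one period is therefore $(1-2/\rho^2)I/L\preceq-0.18I/L$. Define
$$
H=3LI+\frac1L\sum_{k=0}^{L-1}(L-k)U^kOU^{-k},\qquad Q=\big[(H-gg^\top)^{1/2}\ \ -\tilde B/\rho\big].
$$
Then $LI\preceq H\preceq5LI$. Telescoping gives
$$
UHU^\top\preceq QQ^\top-0.18I/L\preceq(1-\vartheta)QQ^\top,\qquad\vartheta=1/(40L^2).
$$
Let $\rho\tilde F$ be the last two rows of $Q^\top(QQ^\top)^{-1}U$, and put $A_c=U+\tilde B\tilde F$. The remaining rows equal $(H-gg^\top)^{-1/2}A_c$. Consequently,
$$
\begin{bmatrix}A_c\\\rho\tilde F\end{bmatrix}H\begin{bmatrix}A_c\\\rho\tilde F\end{bmatrix}^\top\preceq(1-\vartheta)\begin{bmatrix}H-gg^\top&0\\0&I\end{bmatrix}.
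$$
This is a bounded real inequality for the transposed closed loop. Under $u=\tilde F\tilde\zeta$, the gain from $\omega$ to $z$ is at most $\sqrt{1-\vartheta}$. Moreover, $\|\tilde F\|\le1$ and $\|A_c^t\|\le\sqrt5(1-\vartheta)^{t/2}$. The other states are finite delays of $u$, and the change of coordinates has polynomial condition number. Thus (2) holds with $\kappa=\mathrm{poly}(L)$.

*Step 3: a response that does not depend on the signs.* Divide time into blocks $[iL,(i+1)L)$, and put $\mathcal E_i=\sum_{-1\le t<iL}|u_t|^2\ge1$. The values of $q^Lu^1$ on block $i$ are known when the block starts. Decompose them into their orthogonal Fourier components, proportional to $\lambda^{jt}$.

We define signals $a^j$ block by block. On block $i$, let $a^j$ equal the $j$th component if this keeps the accumulated energy of $a^j$ at most $4\mathcal E_i/L$. Otherwise let it be zero. The sum $a=\sum_ja^j$ is real. Prescribe
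$$
y=q^Lu^1-a+w.
$$
Over one block, the $j$th component of $y$ changes only the $j$th Fourier coefficient of $\zeta$. We choose the real correction $w$ so that all these coefficients are nonzero at the end of each block. It contains only those components whose coefficient would otherwise vanish, and its norm on block $i$ is at most $2^{-i}/20$.

The resulting states and inputs do not depend on $s$. Plant $s$ produces them if
$$\omega=w-a-q^Ls(q)u^2.$$
Let $C_i$ be the inner product of $a$ and $q^Ls(q)u^2$ up to the end of block $i$. Over that interval,
$$
\|\omega\|\le0.1+\sqrt{\mathcal E_i+2C_i},\qquad\text{while}\qquad\|z\|_{iL}=1.3\sqrt{\mathcal E_i}.
$$
The IQC therefore holds throughout block $i$ if $C_i\le\mathcal E_i/5$.

*Step 4: some signs remain consistent.* Truncate $a$ after block $i$, and $u^2$ after time $iL-1$. Let $\phi_j^*$ be the adjoint filter, and let $|j-j'|$ denote cyclic distance.

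A window of length $L$ meets at most two blocks. For $j\ne j'$, each partial geometric sum of $\lambda^{(j'-j)t}$ is at most $L/(2|j-j'|)$ in modulus. Hence $\|\phi_j^*a^{j'}\|\le\|a^{j'}\|/\max\{1,|j-j'|\}$ for all $j,j'$. Summing over $j'$ gives
$$
\|\phi_j^*a\|\le c_2\log L\,\sqrt{\mathcal E_i/L}.
$$

We have $C_i=\sum_js_j\langle\phi_j^*a,\phi_jq^Lu^2\rangle$. Since $\sum_j\|\phi_ju^2\|^2\le\mathcal E_i$, the squared moduli of these coefficients sum to at most $c_2^2\mathcal E_i^2\log^2L/L$. Choose $s_0,\dots,s_{(L-1)/2}$ independently and uniformly. Hoeffding's inequality gives
$$
\Pr(C_i>\mathcal E_i/10)\le\exp(-c_3L/\log^2L).\tag{19}
$$

Let $T=\lfloor\exp(c_3L/\log^2L)/400\rfloor$. Group the blocks with $\mathcal E_i<2^T$ according to the two integers
$$k=\lfloor\log_2\mathcal E_i\rfloor\qquad\text{and}\qquad\big\lfloor100\cdot2^{-k}\|a\|^2_{(i+1)L-1}\big\rfloor.$$
There are at most $200T$ groups. Within a group, the Cauchy–Schwarz inequality shows that $C_i$ differs from its value at the first block by at most $\mathcal E_i/10$. Apply (19) to the first block of each group. A union bound gives signs for which $C_i\le\mathcal E_i/5$ whenever $\mathcal E_i<2^T$.

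Fix these signs. Let $\Delta$ output the prescribed $\omega$ on these blocks. Let it output zero afterwards, and also from the first time its input departs from the prescribed $z$. This operator satisfies Assumption 1.

*Step 5: the cost.* If some $\mathcal E_i$ reaches $2^T$, then $\|u\|^2\ge2^T-1$, which proves the claim.

Otherwise $\mathcal E_i$ increases to a finite limit $\mathcal E$. Once $\mathcal E_i>\mathcal E/2$, component $j$ can escape cancellation only if the total energy of the $j$th components of $q^Lu^1$ exceeds $2\mathcal E/L$. This holds for fewer than $L/2$ indices. Some Fourier coefficient of $\zeta_{iL}$ is therefore eventually constant and nonzero, so $\|x\|=\infty$. ∎

## 5. Conclusion

For state feedback and a hard gain-type IQC with a known scalar input, an unknown plant can be stabilized whenever model-based small-gain synthesis is strictly feasible, at singly exponential cost. The controller follows from averaging the constraints of candidate plants and cancelling the zeros they share. With a two-dimensional uncertainty input, the same guarantee can require a doubly exponential transient from every deterministic controller.

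Algorithm 1 uses the centroid of an implicitly described convex set, and a polynomial-time implementation remains open. Input and state constraints are guaranteed only in a neighborhood of radius proportional to $1/\Gamma$. The counterexample uses a dynamic uncertainty, so the two-dimensional memoryless case is also open.

## References

- X. Chen, U. Ghai, E. Hazan and A. Megretski (2021). Robust online control with model misspecification. arXiv:2107.07732.
- X. Chen and E. Hazan (2021). Black-box control for linear dynamical systems. *Conference on Learning Theory*, 1114–1143.
- S. J. Cusumano and K. Poolla (1988). Adaptive control of uncertain systems: a new approach. *American Control Conference*, 355–359.
- B. Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1257–1261.
- A. Yu. Levin (1965). On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 286–290.
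- A. Megretski and A. Rantzer (1997). System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 819–830.
- A. Rantzer (2021). Minimax adaptive control for a finite set of linear systems. *Learning for Dynamics and Control*.
- M. G. Safonov and T.-C. Tsao (1997). The unfalsified control concept and learning. *IEEE Transactions on Automatic Control*, 42, 843–847.
- H. J. van Waarde, J. Eising, M. K. Camlibel and H. L. Trentelman (2023). The informativity approach to data-driven analysis and control. *IEEE Control Systems Magazine*, 43(6), 32–66.
- Y. Xie, J. Berberich and F. Allgöwer (2026). Data-driven min-max MPC with integral quadratic constraints. arXiv:2606.01194.
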